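\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}

\title[Dimension-free smoothing and the Pareto order]
{Dimension-Free Smoothing for Nonsmooth Vector Optimization Is Possible Only in the Pareto Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines the cost of smoothing a nonsmooth convex vector optimization problem, for every ordering cone $K\subseteq\R^m$. A smoothing method replaces the objective by a $K$-convex map with error $\kappa\mu$ and $(L/\mu)$-Lipschitz derivative, and its rate is governed by $\kappa L$. If $K$ is a linear image of the nonnegative orthant, every $1$-Lipschitz $K$-convex map on $\R^n$ can be smoothed with $\kappa L=1/4$. We prove that for every other cone the optimal constant lies between $c_0\sqrt n$ and $\sqrt n$, where $c_0>0$ is absolute. The lower bound covers all smoothing functions, however they are constructed, and it persists when their convexity is weakened to gradient consistency. Hence the Moreau envelope has no dimension-free vector-valued counterpart outside the Pareto order, Gaussian convolution is optimal there up to a constant, and on Hilbert space a smoothing function need not exist at all. For smoothing accelerated gradient methods with standard step sizes, the worst-case iteration count rises from $O(1/\varepsilon)$ to $\Theta(n^{1/4}/\varepsilon)$.
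\end{abstract}

\maketitle

\section{Introduction}

Multiobjective optimization compares decisions through vectors of objective values. In the Pareto order the vectors are compared entry by entry. Other orders arise when trade-offs between objectives are bounded, when the objectives are tied by a linear relation, or when they are matrices. All these cases are covered by the problem
\begin{equation}\label{eq:problem}
  \operatorname{min}_K\ \{F(x): x\in\R^n\},
\end{equation}
where $K\subseteq\R^m$ is an ordering cone. In this paper $F:\R^n\to\R^m$ is Lipschitz and convex with respect to $K$, but not differentiable.

Descent methods for \eqref{eq:problem} have been largely indifferent to the cone. The steepest descent method \cite{FS} was carried over to general cones in \cite{GS}, and proximal point \cite{BIS} and conjugate gradient methods \cite{LP} are available in the same generality.

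For nonsmooth problems, the usual route to fast rates is smoothing \cite{Nes,BT12,Chen,WB}. One replaces the objective by a convex function with error $\kappa\mu$ and $(L/\mu)$-Lipschitz gradient, and applies an accelerated method. This takes $O(\sqrt{\kappa L}/\varepsilon)$ iterations. Huang \cite{Huang} proposed such a method for the Pareto order, combining the smoothing scheme of Wu and Bian \cite{WB} with the multiobjective acceleration of Tanabe, Fukuda and Yamashita \cite{TFY}. That paper is our starting point, although we use none of its theorems. It takes a smoothing function of the objective as given. In the Pareto order one always exists, with $\kappa L$ independent of $n$, because the Moreau envelope \cite{Mor} can be applied to each objective.

It is natural to ask whether smoothing is also indifferent to the cone. The Moreau envelope is defined by an infimum, which has no meaning in a general order, and Blondel and Roulet \cite[\S13.1.3]{BR} describe its extension to vector-valued functions as an open area. Gaussian convolution \cite{DBW,NS} works for every cone, but it gives only $\kappa L\le\sqrt n$.

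The earlier lower bounds of order $\sqrt n$ that we know of restrict the smoothing \emph{procedure}. They concern convolution with a fixed kernel (\cite{DBW} and \cite[Proposition V.2]{PPTG}), or smoothing of nonconvex functions with polynomially many oracle calls \cite{KS}. In both cases a dimension-free smoothing exists \cite{Mor,LL}, and the procedure does not find it. For scalar sublinear functions the optimal smoothings have even been characterized exactly \cite{SG}.

We show that for vector-valued maps a dimension-free smoothing may fail to \emph{exist}, and we identify the cones for which this happens. Let $\Gamma_K(n)$ be the best value of $\kappa L$ that can be guaranteed for all $1$-Lipschitz $K$-convex maps on $\R^n$. Call $K$ \emph{simplicial} if it is generated by a basis, so that it gives the Pareto order after a linear change of coordinates. Our main result is
\begin{equation}\label{eq:main}
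\begin{aligned}
 &\Gamma_K(n)=\tfrac14 &&\text{if $K$ is simplicial},\\
 &c_0\sqrt n\le\Gamma_K(n)\le\sqrt n &&\text{otherwise}.
\end{aligned}
\end{equation}
The constant $c_0>0$ depends on neither $K$ nor $m$. There is thus no intermediate behavior, and the full loss occurs for cones arbitrarily close to $\R^3_+$. The new part of \eqref{eq:main} is the lower bound $c_0\sqrt n$.

The proof starts from the classical fact that only simplicial cones have the Riesz decomposition property \cite{AT}. Its failure gives an identity $p_1+p_2=p_3+p_4$ in $K$ that cannot be refined. Four-term identities of this kind are also central in the theory of tensor products of cones \cite{NP,ALPP}. We use the identity to build a device that halves the strength of a kink while forcing every smoothing to keep its width, on average. A tree of such devices makes an arbitrary smoothing behave like a convolution on the $\ell_1$ norm. We then place the whole tree, which has exponentially many vertices, inside one $K$-convex map with only linearly many extra variables.

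The paper is organized as follows. Section 2 gives the definitions and three preliminary lemmas. Section 3 constructs the map that is hard to smooth, and Section 4 analyzes its smoothing constant. Section 5 derives the consequences for accelerated methods, Section 6 gives examples, and Section 7 concludes.

\section{Preliminary Results}

The Euclidean norm is denoted by $\|\cdot\|$, and $t_+=\max\{t,0\}$. The cone $K\subseteq\R^m$ is closed, convex and pointed, with nonempty interior. We write $a\preceq b$ if $b-a\in K$. Fix $e\in\operatorname{int}K$ and put
\[
 W=\{w:\ \ip{w}{a}\ge0\ \ \forall a\in K,\ \ \ip{w}{e}=1\},\qquad
 \|a\|_e=\max_{w\in W}|\ip{w}{a}| .
\]
The set $W$ is compact and convex, and it spans $\R^m$. We have $a\preceq b$ if and only if $\ip{w}{a}\le\ip{w}{b}$ for all $w\in W$. In particular, a bounded $\preceq$-monotone family of vectors converges. For $K=\R^m_+$ and $e=(1,\dots,1)$, the set $W$ is the standard simplex and $\|\cdot\|_e$ is the maximum norm.

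For a map $F$ with values in $\R^m$ we write $F^w=\ip{w}{F}$. We call $F$ \emph{$K$-convex}, \emph{$K$-sublinear} or \emph{$M$-Lipschitz} if $F^w$ is convex, sublinear or $M$-Lipschitz, respectively, for every $w\in W$.

The following is the vector form of the notion used in \cite{Chen,WB,Huang}.

\begin{definition}\label{def:smoothing}
Let $F:\R^n\to\R^m$ be $K$-convex. A map $\tilde F:\R^n\times(0,\infty)\to\R^m$ is a \emph{smoothing function} of $F$ with constants $\kappa,L>0$ if, for all $\mu>0$,
\begin{enumerate}
\item[(i)] $\|\tilde F(x,\mu)-F(x)\|_e\le\kappa\mu$ for all $x$;
\item[(ii)] $\tilde F^w(\cdot,\mu)$ has an $(L/\mu)$-Lipschitz gradient for all $w\in W$.
\end{enumerate}
It is called \emph{convex} if it satisfies (iii), and \emph{consistent} if it satisfies (iv):
\begin{enumerate}
\item[(iii)] $\tilde F(\cdot,\mu)$ is $K$-convex for all $\mu>0$;
\item[(iv)] for all $x$ and $w\in W$, every limit of $\nabla\tilde F^w(x_j,\mu_j)$ with $x_j\to x$ and $\mu_j\downarrow0$ belongs to $\partial F^w(x)$.
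\end{enumerate}
\end{definition}

A convex smoothing function is consistent, as one sees by passing to the limit in the gradient inequality. We define
\[
 \Gamma_K(n)=\sup_F\ \inf_{\tilde F}\ \kappa L ,
\]
where $F$ ranges over the $1$-Lipschitz $K$-convex maps on $\R^n$ and $\tilde F$ over the convex smoothing functions of $F$. The first lemma collects known facts; see \cite{Mor,NS}, and \cite{SG} for the value $1/4$.

\begin{lemma}\label{lem:upper}
For every $K$ we have $\frac14\le\Gamma_K(n)\le\sqrt n$. If $K$ is simplicial, then $\Gamma_K(n)=\frac14$.
\end{lemma}

\begin{proof}
Let $F(x)=|x_1|e$. The second difference of $\tilde F(\cdot,1)$ at the origin gives $2\tau-4\kappa\le L\tau^2$ for all $\tau>0$. Taking $\tau=1/L$ yields $\kappa L\ge\frac14$.

Now let $F$ be any $1$-Lipschitz $K$-convex map, and let $g$ be a standard Gaussian vector. The map $\tilde F(x,\mu)=\mathbb E\,F(x+\mu g)$ is $K$-convex and satisfies (i) with $\kappa=\sqrt n$. Since $\nabla\tilde F^w(x,\mu)=\mu^{-1}\mathbb E[F^w(x+\mu g)\,g]$, it satisfies (ii) with $L=1$.

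If $K$ is simplicial, choose coordinates in which $K=\R^m_+$ and $e=(1,\dots,1)$. The Moreau envelope $\min_y\{f(y)+\|x-y\|^2/(2\mu)\}$ of a component $f$ is convex, has a $(1/\mu)$-Lipschitz gradient, and lies between $f-\mu/2$ and $f$. Adding $\mu/4$ gives $\kappa=\frac14$ and $L=1$.
\end{proof}

For sublinear maps the parameter $\mu$ can be scaled away. If $F$ is $K$-sublinear, let $\cS(F;\kappa,L)$ be the set of maps $G$ such that, for all $\xi$ and $h$,
\begin{align}
 \|G(\xi)-F(\xi)\|_e&\le\kappa, \tag{a}\\
 \|G(\xi+h)+G(\xi-h)-2G(\xi)\|_e&\le L\|h\|^2, \tag{b}\\
 G(\xi+h)-G(\xi)&\preceq F(h). \tag{c}
\end{align}

\begin{lemma}\label{lem:blowup}
Let $F$ be $K$-sublinear. Suppose that $\tilde F$ satisfies \textup{(i)} and \textup{(ii)} on a ball centered at the origin, and \textup{(iv)} at $x=0$. Then $\cS(F;\kappa,L)\ne\emptyset$.
\end{lemma}

\begin{proof}
Put $G_\mu(\xi)=\tilde F(\mu\xi,\mu)/\mu$. On any fixed ball and for small $\mu$, the function $G^w_\mu$ is within $\kappa$ of $F^w$ and has an $L$-Lipschitz gradient. These gradients are therefore locally uniformly bounded. By the Arzel\`a--Ascoli theorem, $G_\mu$ and its derivative converge locally uniformly along some sequence $\mu\downarrow0$. The limit $G$ satisfies (a) and (b). By (iv),
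\[
 \nabla G^w(\xi)=\lim\nabla\tilde F^w(\mu\xi,\mu)\in\partial F^w(0).
\]
Hence $\ip{\nabla G^w(\xi)}{h}\le F^w(h)$ for all $\xi$ and $h$. Integration along a segment gives (c).
\end{proof}

The next lemma contains everything that we use about the geometry of $K$.

\begin{lemma}\label{lem:rigid}
If $K$ is not simplicial, there are nonzero $p_1,p_2,p_3,p_4\in K$ with
\[
 z:=p_1+p_2=p_3+p_4,\qquad \|z\|_e=1,
\]
such that the subspaces $E_i=\{a:\ -tp_i\preceq a\preceq tp_i\text{ for some }t>0\}$ satisfy
\begin{equation}\label{eq:rigid}
 a_i\in E_i,\quad a_1+a_2=a_3+a_4\quad\Longrightarrow\quad
 (a_1,\dots,a_4)\in\R\,(p_1,\dots,p_4).
\end{equation}
Moreover, $z\notin E_i$ for each $i$.
\end{lemma}

\begin{proof}
Recall that every point of a closed pointed convex cone in finite dimension is a finite sum of points on its extreme rays \cite[Theorem 18.5]{Roc}. This applies to $K$ and to
\[
 C=\{(p_1,\dots,p_4)\in K^4:\ p_1+p_2=p_3+p_4\}.
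\]
Call a point of $C$ \emph{refinable} if some $2\times2$ array of elements of $K$ has row sums $p_1,p_2$ and column sums $p_3,p_4$. Sums of refinable points are refinable, and so is every point with a zero entry.

Suppose that all points of $C$ are refinable. By induction on $N$, whenever $0\preceq a\preceq b_1+\dots+b_N$ with $b_j\in K$, we can then write $a=\sum_j b_j'$ with $0\preceq b'_j\preceq b_j$. Since $K$ is not simplicial, the generators of its extreme rays are linearly dependent. As $K$ is pointed, this gives an identity $\sum_i a_i=\sum_j b_j$ between two nonempty sums of nonzero points on pairwise distinct extreme rays. Decompose $a_1=\sum_j b'_j$ as above. Each $b'_j$ lies on the ray of $a_1$ and on the ray of $b_j$, so it is zero. Thus $a_1=0$, a contradiction.

Hence some extreme ray of $C$ is generated by a point $p$ that is not refinable. Its entries are nonzero, and we scale it so that $\|z\|_e=1$. If $a=(a_1,\dots,a_4)$ is as in \eqref{eq:rigid}, then $p\pm\epsilon a\in C$ for small $\epsilon$, so $a\in\R p$ by extremality. Finally, if $z\in E_1$, then \eqref{eq:rigid} applied to $(z,0,p_3,p_4)$ gives $p_2=0$, which is false. The other indices are symmetric.
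\end{proof}

\section{The Hard-to-Smooth Map for a Non-simplicial Ordering Cone}

In this section and in Section 4.1, $K$ is not simplicial and $p_i,E_i,z$ are given by Lemma \ref{lem:rigid}. We fix an integer $r\ge1$ and set
\[
 d=4^r,\qquad J=d+r-1,\qquad T=7J+4 .
\]

\subsection{A Tree of Weighted Norms}

We first build a finite rooted tree. Each vertex $v$ carries coefficients $c_{v,1},\dots,c_{v,d}\in K$, and with them the $K$-sublinear map
\[
 S_v(x)=\sum_{l=1}^d|x_l|\,c_{v,l},\qquad x\in\R^d .
\]
The root has time $0$. Every other vertex $v$ has a parent $v^-$ and a \emph{time} $t(v)\in\{1,\dots,T\}$. Each time $t$ has a \emph{color} $i(t)$. The list of colors consists of $J$ copies of $1,2,1,2,3,4,1$, followed by $1,2,3,4$.

\begin{construction}\label{con:tree}
All coefficients of the root are zero, and $\cL_0$ consists of the root. A coefficient that is not mentioned below is copied from the parent.

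\emph{Stages $j=1,\dots,J$.} Call $l\in\{1,\dots,d\}$ \emph{active} in stage $j$ if $l\le j<l+r$, and then put $b_l=2^{\,l-j-2}$. For each $v\in\cL_{j-1}$ create vertices $v_1,\dots,v_7$, with times $7(j-1)+1,\dots,7j$, as follows.
\begin{center}
\begin{tabular}{cccll}
\toprule
vertex & parent & color & new coefficient & indices\\
\midrule
$v_1$ & $v$   & 1 & $\frac12p_1$     & $l=j$, if $j\le d$\\
$v_2$ & $v_1$ & 2 & $\frac12z$       & $l=j$, if $j\le d$\\
$v_3$ & $v_2$ & 1 & $b_l(z+p_2)$     & $l$ active\\
$v_4$ & $v_3$ & 2 & $b_lz$           & $l$ active\\
$v_5$ & $v_3$ & 3 & $b_l(p_2+p_4)$   & $l$ active\\
$v_6$ & $v_5$ & 4 & $b_lp_2$         & $l$ active\\
$v_7$ & $v_6$ & 1 & $b_lz$           & $l$ active\\
\bottomrule
\end{tabular}
\end{center}
Put $\cL_j=\{v_4,v_7: v\in\cL_{j-1}\}$. The root and the vertices created in the stages are the \emph{main} vertices.

\emph{Test branches.} Attach three paths to each main vertex $v$.
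\begin{enumerate}
\item[1.] At times $7J+1$ and $7J+2$, subtract first $\alpha p_1$ and then $\alpha p_2$ from each coefficient of $v$ that has the form $\alpha z$.
\item[2.] At times $7J+3$ and $7J+4$, do the same with $\alpha p_3$ and $\alpha p_4$.
\item[3.] At time $7J+2$, set to zero each coefficient of $v$ that has the form $\alpha p_2$.
\end{enumerate}
\end{construction}

By induction on $j$, every active coefficient equals $2b_lz$ at $v_2$. Thus the kink $|x_l|$ appears in stage $l$ with coefficient $z/2$. It is then halved $r$ times, each time along two different routes. The tree has the following properties.
\begin{enumerate}
\item[(T1)] $t(v)>t(v^-)$, and vertices with the same parent have different times.
\item[(T2)] $S_v-S_{v^-}=\varphi_v\,p_{i(t(v))}$ for a real-valued Lipschitz function $\varphi_v$.
\item[(T3)] For $w\in W$, the function $S_v^w$ is convex, $\ip{w}{z}$-Lipschitz and zero at the origin.
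\item[(T4)] $S_v(x)=2^{-r-1}\|x\|_1\,z$ for all $v\in\cL_J$.
\end{enumerate}
Only (T3) needs a comment. In any stage, $0\preceq c_{v,l}\preceq\alpha_lz$, where $\alpha_l=2b_l$ if $l$ is active and $\alpha_l=2^{-r-1}$ otherwise. Therefore $\sum_l\alpha_l^2\le\frac13+\frac14<1$. Along a test branch the coefficients only decrease.

\subsection{Joining the Tree into One Map}

We begin by making the differences $S_v-S_{v^-}$ bounded. Let $\zeta(x)=(1-\|x\|^2)_+^3$. Let $q$ be the Huber function, equal to $\|x\|^2/2$ for $\|x\|\le1$ and to $\|x\|-\frac12$ otherwise. Define
\[
 \hat S_v=\zeta S_v+10\,q\,z .
\]

\begin{lemma}\label{lem:cutoff}
The map $\hat S_v$ is $K$-convex and $13$-Lipschitz. Moreover, $\hat S_v(0)=0$, and $\tau\hat S_v(x/\tau)\to S_v(x)$ as $\tau\to\infty$.
\end{lemma}

\begin{proof}
The last two claims are immediate. By (T3) and $0\le\ip{w}{z}\le1$, it remains to show that $\zeta f+10q$ is convex and $13$-Lipschitz whenever $f$ is convex and $1$-Lipschitz with $f(0)=0$. By mollification we may assume that $f$ is smooth. We have $\|\nabla\zeta\|\le2$ and $\|\nabla^2\zeta\|\le6$. In the open unit ball the eigenvalues of $\nabla^2(\zeta f)$ are therefore at least $-10$, while $\nabla^2q=I$. Outside the ball $\zeta f=0$. So $\zeta f+10q$ is a $C^1$ function with positive semidefinite Hessian off the unit sphere, and hence it is convex. Its gradient has norm at most $1+2+10$.
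\end{proof}

Next we add one variable for each time. Let $V_t$ be the set of vertices with time at most $t$.

\begin{lemma}\label{lem:glue}
There are continuous functions $h_t:\R^d\times\R^{t-1}\to\R$ and numbers $\Lambda_t>0$, for $1\le t\le T$, with $h_t(x,Y)-\Lambda_t\|Y\|$ bounded, such that the maps
\[
 H_0(x)=10q(x)z,\qquad
 H_t(x,Y,y)=H_{t-1}(x,Y)+\bigl(h_t(x,Y)+y\bigr)_+\,p_{i(t)}
\]
have the following properties.
\begin{enumerate}
\item[(H1)] $H_t$ is $K$-convex on $\R^d\times\R^t$ and $13$-Lipschitz in $x$.
\item[(H2)] There are distinct points $Y_{v,t}\in\R^t$, $v\in V_t$, and affine maps $A_{v,t}$, such that $H_t(x,Y)=\hat S_v(x)+A_{v,t}(Y)$ for all $x\in\R^d$ and all $Y$ in a neighborhood of $Y_{v,t}$.
\item[(H3)] For $t\ge1$ there is $R_t>0$ with the following properties. If $u\in V_{t-1}$, then $Y_{u,t}=(Y_{u,t-1},-R_t)$ and $h_t(0,Y_{u,t-1})<R_t$. If $t(v)=t$, then $Y_{v,t}=(Y_{v^-,t-1},R_t)$.
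\end{enumerate}
\end{lemma}

\begin{proof}
For $t=0$, the space $\R^0$ is a point and $H_0$ is the map $\hat S$ of the root. Suppose that $H_{t-1}$ has been constructed. Write $p=p_{i(t)}$, $Y_u=Y_{u,t-1}$ and $A_u=A_{u,t-1}$. Choose pairwise disjoint open balls $U_u\ni Y_u$, $u\in V_{t-1}$, on which the formula in (H2) holds.

Let $N$ be the set of vertices with time $t$. By (T1), their parents are distinct elements of $V_{t-1}$. For $v\in N$, (T2) gives $\hat S_v-\hat S_{v^-}=\zeta\varphi_v\,p$. Choose $B$ with $|\zeta\varphi_v|<B$ on $\R^d$ for all $v\in N$. Let $\omega(Y)=\sqrt{1+\|Y\|^2}$, and let $\omega_v$ be the affine function tangent to $\omega$ at $Y_{v^-}$. The function $\omega-\omega_v$ is convex and nonnegative, and it vanishes only at $Y_{v^-}$. Hence for large $\Lambda=\Lambda_t$ the closed sets
\[
 Z_v=\{Y:\ \Lambda(\omega-\omega_v)(Y)\le3B\}
\]
satisfy $Z_v\subseteq U_{v^-}$. Define
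\[
 h_t(x,Y)=\max\Bigl\{\Lambda\omega(Y),\
   \max_{v\in N}\bigl[\zeta(x)\varphi_v(x)+2B+\Lambda\omega_v(Y)\bigr]\Bigr\}.
\]
Then $\Lambda\omega\le h_t\le\Lambda\omega+3B$, so $h_t-\Lambda\|Y\|$ is bounded. For every $x$, the term indexed by $v$ is smaller than $\Lambda\omega$ when $Y\notin Z_v$, and it equals $h_t$ when $\Lambda(\omega-\omega_v)(Y)<B$.

Consider $H'=H_{t-1}+h_t\,p$. On the open set where $Y\notin\bigcup_vZ_v$, we have $H'=H_{t-1}+\Lambda\omega\,p$. On the open set where $Y\in U_{v^-}$, we have for each $w\in W$, since $\ip{w}{p}\ge0$,
\[
 \ip{w}{H'}=\ip{w}{A_{v^-}}+\max\bigl\{\hat S^w_{v^-}+\Lambda\omega\ip{w}{p},\ \
   \hat S^w_v+(2B+\Lambda\omega_v)\ip{w}{p}\bigr\}.
\]
These open sets cover the space. By Lemma \ref{lem:cutoff} and the induction hypothesis, $\ip{w}{H'}$ is locally convex, hence convex, and it is $13$-Lipschitz in $x$. Property (H1) now follows from
\[
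 H_t^w=\max\bigl\{H_{t-1}^w,\ \ip{w}{H'}+y\ip{w}{p}\bigr\}.
\]

Take $R_t>3B+\Lambda\max_u\omega(Y_u)$ and define the new points as in (H3). They are distinct. Near $(Y_u,-R_t)$ we have $h_t+y<0$ for all $x$, so $H_t=H_{t-1}$ there. Near $(Y_{v^-},R_t)$ with $v\in N$, we have $h_t+y>0$, and $h_t$ equals the term indexed by $v$. There
\[
 H_t=\hat S_v+A_{v^-}+(2B+\Lambda\omega_v+y)\,p .
\]
This proves (H2) and (H3).
\end{proof}

Finally we homogenize. For $Y=(y_1,\dots,y_t)$ put
\[
 \bar H_t(x,Y)=10\|x\|z+\sum_{j=1}^t\bigl(\Lambda_j\|(y_1,\dots,y_{j-1})\|+y_j\bigr)_+\,p_{i(j)} .
\]
This map is $K$-sublinear. Since $0\preceq p_i\preceq z$, there is $B_0>0$ with $-B_0z\preceq H_t-\bar H_t\preceq B_0z$ for all $t\le T$. Define $F_t$ on $\R\times\R^d\times\R^t$ by
\[
 F_t(s,x,Y)=
 \begin{cases}
  s\,H_t(x/s,Y/s), & s>0,\\
  \bar H_t(x,Y)-sB_0z, & s\le0 .
 \end{cases}
\]
Similarly, let $g_t(s,x,Y)$ equal $s\,h_t(x/s,Y/s)$ for $s>0$ and $\Lambda_t\|Y\|$ for $s\le0$. Then $g_t$ is positively homogeneous, and for all $\xi=(s,x,Y)$ and $y\in\R$,
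\begin{equation}\label{eq:recursion}
 F_t(\xi,y)=F_{t-1}(\xi)+\bigl(g_t(\xi)+y\bigr)_+\,p_{i(t)} .
\end{equation}

\begin{lemma}\label{lem:homog}
Each $F_t$ is $K$-sublinear, takes values in $K$, and is $13$-Lipschitz in $x$.
\end{lemma}

\begin{proof}
Only convexity needs proof. Fix $w\in W$ and put $f=H_t^w$, $\bar f=\bar H_t^w$ and $b=B_0\ip{w}{z}$, so that $|f-\bar f|\le b$. Write $\eta=(x,Y)$. Let $\ip{a}{\cdot}+a_0$ be an affine minorant of $f$ that touches $f$ at some point $\eta_0$. Since $f\le\bar f+b$ and $\bar f$ is homogeneous, $\ip{a}{\cdot}\le\bar f$. Hence $a_0\ge f(\eta_0)-\bar f(\eta_0)\ge-b$. Taking the supremum over all such minorants, we claim that
\[
 F_t^w(s,\eta)=\max\Bigl\{\sup_{(a,a_0)}\bigl[\ip{a}{\eta}+a_0s\bigr],\ \bar f(\eta)-bs\Bigr\}.
\]
For $s>0$ the first entry equals $sf(\eta/s)$, which is at least the second. For $s\le0$ the second entry is at least the first, because $a_0s\le-bs$. The right-hand side is sublinear.
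\end{proof}

A finite sublinear function is Lipschitz. We can therefore choose $\rho>0$ so small that
\begin{equation}\label{eq:hardmap}
 F^\star(s,x,Y)=F_T(\rho s,x,\rho Y)
\end{equation}
is $14$-Lipschitz. This is the map we shall analyze. It has $1+d+T=8d+7r-2\le10d$ variables.

\section{The Smoothing Constant Analysis}

\subsection{Some Basic Estimates}

We first show that one smoothing of $F^\star$ contains a smoothing of every $S_v$, and that these are tied together along the edges of the tree.

\begin{proposition}\label{prop:local}
Suppose that $\cS(F^\star;\kappa,L)\neq\emptyset$. Then there are maps $G_v\in\cS(S_v;\kappa,L)$, one for each vertex, such that for every $v$ other than the root,
\begin{equation}\label{eq:link}
 G_v(x)-G_{v^-}(x)\in E_{i(t(v))}\qquad\text{for all }x\in\R^d .
\end{equation}
\end{proposition}

\begin{proof}
We identify $x\in\R^d$ with $(0,x,0)$. Call a map \emph{admissible for $F_t$} if it satisfies (a) and (c) with respect to $F_t$, and (b) for increments $h\in\R^d$. Given $G\in\cS(F^\star;\kappa,L)$, the map $G_T(s,x,Y)=G(s/\rho,x,Y/\rho)$ is admissible for $F_T$.

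\emph{Step 1: removing the last variable.} Let $G_t$ be admissible for $F_t$, with $t\ge1$. By \eqref{eq:recursion}, $F_t(0,y')=y'_+\,p_{i(t)}$. Applying (c) in both directions gives
\[
 0\preceq G_t(\xi,y+y')-G_t(\xi,y)\preceq y'p_{i(t)}\qquad(y'\ge0).
\]
For very negative $y$ we have $F_t(\xi,y)=F_{t-1}(\xi)$, so $G_t(\xi,y)$ stays bounded by (a). Hence the limit $G_{t-1}(\xi)=\lim_{y\to-\infty}G_t(\xi,y)$ exists, and
\begin{equation}\label{eq:face}
 G_t(\xi,y)-G_{t-1}(\xi)\in K\cap E_{i(t)}\qquad\text{for all }\xi,y .
\end{equation}
Properties (a) and (b) pass to the limit. For (c), given $h$, choose $y'$ with $F_t(h,y')=F_{t-1}(h)$, and let $y\to-\infty$ in
\[
 G_t(\xi+h,y+y')-G_t(\xi,y)\preceq F_{t-1}(h).
\]
Thus $G_{t-1}$ is admissible for $F_{t-1}$. This defines $G_T,\dots,G_0$.

\emph{Step 2: localizing at a vertex.} Let $v\in V_t$ and $\xi=\xi_{v,t}:=(1,0,Y_{v,t})$. By (H2) and Lemma \ref{lem:cutoff},
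\begin{equation}\label{eq:tangent}
 F_t(x+\tau\xi)-\tau F_t(\xi)=\tau\hat S_v(x/\tau)\longrightarrow S_v(x)\qquad(\tau\to\infty).
\end{equation}
The vector $G_t(x+\tau\xi)-\tau F_t(\xi)$ is nonincreasing in $\tau$ by (c), and it is bounded by (a) and \eqref{eq:tangent}. Denote its limit by $G_{v,t}(x)$. This map satisfies (a) and (b) with respect to $S_v$. It also satisfies (c): subtract $\tau F_t(\xi)$ from both sides of
\[
 G_t(x+h+2\tau\xi)-G_t(x+\tau\xi)\preceq F_t(h+\tau\xi)
\]
and let $\tau\to\infty$. So $G_{v,t}\in\cS(S_v;\kappa,L)$.

\emph{Step 3: independence of $t$.} Let $u\in V_{t-1}$, and write $\xi=\xi_{u,t-1}$ and $R=R_t$. By (H3), $\xi_{u,t}=(\xi,-R)$ and $g_t(\xi)<R$. So $F_t(\xi_{u,t})=F_{t-1}(\xi)$, and \eqref{eq:face} gives $G_{u,t}\succeq G_{u,t-1}$.

For the converse, fix $\sigma>0$ and $y\in\R$. For large $\tau$ we have $(\tau-\sigma)g_t(\xi)-\tau R-y<0$. Then (c) and \eqref{eq:recursion} give
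\[
 G_t(x+\tau\xi,-\tau R)-G_t(x+\sigma\xi,y)
 \preceq F_t\bigl((\tau-\sigma)\xi,-\tau R-y\bigr)=(\tau-\sigma)F_{t-1}(\xi).
\]
Letting $\tau\to\infty$, we obtain $G_{u,t}(x)\preceq G_t(x+\sigma\xi,y)-\sigma F_{t-1}(\xi)$. Now let $y\to-\infty$, and then $\sigma\to\infty$. This gives $G_{u,t}\preceq G_{u,t-1}$. Hence $G_u:=G_{u,t}$ does not depend on $t\ge t(u)$.

\emph{Step 4: the edges.} Let $t=t(v)\ge1$ and $\xi=\xi_{v^-,t-1}$. By (H3), $\xi_{v,t}=(\xi,R_t)$. By \eqref{eq:face} and \eqref{eq:recursion}, both
\[
 G_t(x+\tau\xi,\tau R_t)-G_{t-1}(x+\tau\xi)\qquad\text{and}\qquad F_t(\xi,R_t)-F_{t-1}(\xi)
\]
lie in the subspace $E_{i(t)}$. Subtracting $\tau$ times the second from the first and letting $\tau\to\infty$ proves \eqref{eq:link}.
\end{proof}

The next estimate is the heart of the argument. Each time a coefficient is halved, the average curvature of the smoothing along that coordinate is halved as well.

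\begin{proposition}\label{prop:halving}
Let $G_v$ be as in Proposition \ref{prop:local}, and let $\bar G$ be the average of $G_v$ over $v\in\cL_J$. If $h\in\R^d$ is a multiple of a coordinate vector, then for all $x\in\R^d$,
\[
 \|\bar G(x+h)+\bar G(x-h)-2\bar G(x)\|_e\le2^{-r}L\|h\|^2 .
\]
\end{proposition}

\begin{proof}
Fix $x$, let $h$ be a multiple of the $l$-th coordinate vector, and put
\[
 D_v=G_v(x+h)+G_v(x-h)-2G_v(x).
\]
By (b), $\|D_v\|_e\le L\|h\|^2$. By \eqref{eq:link}, $D_v-D_{v^-}\in E_{i(t(v))}$. If $c_{v,l}=0$, then (c) shows that $G_v$ does not depend on $x_l$, so $D_v=0$.

Let $v$ be a main vertex. If $c_{v,l}$ is a multiple of $z$, the first two test branches end at vertices whose $l$-th coefficient is zero. So $D_v\in(E_1+E_2)\cap(E_3+E_4)$, and this subspace is $\R z$ by \eqref{eq:rigid}. Using the third test branch in the same way, we get
\begin{equation}\label{eq:tests}
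 c_{v,l}\in\R_+z\ \Longrightarrow\ D_v\in\R z,\qquad\qquad
 c_{v,l}\in\R_+p_2\ \Longrightarrow\ D_v\in E_2 .
\end{equation}
Since $z$ lies in no $E_i$, it follows that for a main vertex $v$ other than the root,
\begin{equation}\label{eq:idle}
 c_{v,l},\,c_{v^-,l}\in\R_+z\ \Longrightarrow\ D_v=D_{v^-}.
\end{equation}

Now let $l$ be active in stage $j$, and let $v\in\cL_{j-1}$. By \eqref{eq:tests} we may write
\[
 D_{v_2}=\theta z,\qquad D_{v_4}=\theta'z,\qquad D_{v_7}=\theta''z,
\]
and $D_{v_6}\in E_2$. We apply \eqref{eq:rigid} three times.

First, the path $v_2,v_3,v_4$ gives
\[
 (D_{v_2}-D_{v_3})+(D_{v_3}-D_{v_4})=(\theta-\theta')p_3+(\theta-\theta')p_4,
\]
where the two terms on the left lie in $E_1$ and $E_2$. Hence $D_{v_2}-D_{v_3}=(\theta-\theta')p_1$, that is, $D_{v_3}=\theta'p_1+\theta p_2$.

Second, the path $v_3,v_5,v_6$ gives
\[
 \theta'p_1+(\theta p_2-D_{v_6})=(D_{v_3}-D_{v_5})+(D_{v_5}-D_{v_6}),
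\]
where the four terms lie in $E_1,E_2,E_3,E_4$ respectively. Hence $\theta p_2-D_{v_6}=\theta'p_2$.

Third, the edge from $v_6$ to $v_7$ gives
\[
 (D_{v_7}-D_{v_6})+D_{v_6}=\theta''p_3+\theta''p_4,
\]
where the two terms on the left lie in $E_1$ and $E_2$. Hence $D_{v_6}=\theta''p_2$. Comparing the last two conclusions, we find $\theta=\theta'+\theta''$, that is,
\begin{equation}\label{eq:split}
 D_{v_4}+D_{v_7}=D_{v_2}.
\end{equation}

Let $\bar D_j$ be the average of $D_v$ over $\cL_j$. By \eqref{eq:split}, $\|\bar D_l\|_e\le\frac12L\|h\|^2$. In any stage $j>l$ we have $D_{v_2}=D_v$ by \eqref{eq:idle}. Thus \eqref{eq:split} gives $\bar D_j=\frac12\bar D_{j-1}$ for $l<j<l+r$. For $j\ge l+r$, \eqref{eq:idle} gives $D_{v_4}=D_{v_7}=D_v$, so $\bar D_j=\bar D_{j-1}$. Since $l+r-1\le J$, we conclude that $\|\bar D_J\|_e\le2^{-r}L\|h\|^2$.
\end{proof}

\subsection{The Main Theorem}

We can now prove the lower bound. We take $c_0=1/20000$ and make no attempt to optimize this value.

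\begin{theorem}\label{thm:main}
Let $K$ be non-simplicial and $n\ge1$. There is a $1$-Lipschitz $K$-sublinear map $F:\R^n\to K$ such that every consistent smoothing function of $F$, and in particular every convex one, satisfies
\[
 \kappa L\ge c_0\sqrt n .
\]
This remains true if \textup{(i)} and \textup{(ii)} are assumed only on a ball centered at the origin, and \textup{(iv)} only at the origin. Consequently, \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:core}
 \cS(F^\star;\kappa,L)\ne\emptyset\quad\Longrightarrow\quad\kappa L\ge\sqrt d/16 .
\end{equation}
Let $\bar G$ be as in Proposition \ref{prop:halving}. Let $\sigma_1,\dots,\sigma_d$ be independent uniform signs, let $\tau>0$, and put $X_l=\tau(\sigma_1,\dots,\sigma_l,0,\dots,0)$. Conditionally on $X_{l-1}$, the mean of $\bar G(X_l)-\bar G(X_{l-1})$ is half of a second difference along the $l$-th coordinate. Summing over $l$ and using $d\,2^{-r}=\sqrt d$, we obtain
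\[
 \|\mathbb E\,\bar G(X_d)-\bar G(0)\|_e\le\tfrac12\sqrt d\,L\tau^2 .
\]
On the other hand, (a) and (T4) show that $\bar G$ is within $\kappa$ of $2^{-r-1}\|x\|_1z$. Therefore
\[
 \|\mathbb E\,\bar G(X_d)-\bar G(0)\|_e\ge\tfrac12\sqrt d\,\tau-2\kappa .
\]
Taking $\tau=1/(2L)$ proves \eqref{eq:core}.

Suppose that $n\ge40$. Choose the largest $d=4^r$ with $10d\le n$, so that $r\ge1$ and $d>n/40$. Let $F=F^\star/14$, regarded as a map on $\R^n$ that ignores the additional variables. If $F$ has a smoothing function as in the statement, Lemma \ref{lem:blowup} gives an element of $\cS(F;\kappa,L)$. Setting the additional variables to zero and multiplying by $14$ gives an element of $\cS(F^\star;14\kappa,14L)$. By \eqref{eq:core},
\[
 \kappa L\ge\frac{\sqrt d}{16\cdot196}\ge\frac{\sqrt n}{3136\sqrt{40}}\ge c_0\sqrt n .
\]

For $n<40$ take $F(x)=|x_1|e$. By Lemma \ref{lem:blowup} and the first computation in the proof of Lemma \ref{lem:upper}, $\kappa L\ge\frac14\ge c_0\sqrt n$. The remaining parts of \eqref{eq:main} are Lemma \ref{lem:upper}.
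\end{proof}

In infinite dimension the loss becomes a failure of existence. Conditions (i)--(iii) make sense on a Hilbert space without change.

\begin{corollary}\label{cor:hilbert}
The following are equivalent.
\begin{enumerate}
\item[1.] $K$ is simplicial.
\item[2.] Every Lipschitz $K$-convex map $\ell_2\to\R^m$ is at finite uniform distance from a $K$-convex map with Lipschitz derivative.
\item[3.] Every Lipschitz $K$-sublinear map $\ell_2\to\R^m$ has a convex smoothing function on some ball centered at the origin.
\end{enumerate}
\end{corollary}

\begin{proof}
The componentwise Moreau envelope shows that 1 implies 2. If $F$ is $K$-sublinear and $G$ is as in 2, then $\mu G(\cdot/\mu)$ is a convex smoothing function of $F$. So 2 implies 3.

Suppose that $K$ is not simplicial. Write $\ell_2$ as the orthogonal sum of the spaces $\R^{64^j}$, $j\ge1$, and let $F^{(j)}$ be the map of Theorem \ref{thm:main} on the $j$-th summand. Then $F(x)=\sum_j2^{-j}F^{(j)}(x^{(j)})$ is $K$-sublinear and $1$-Lipschitz. Assume that it has a smoothing function as in 3. Restrict this function to the $j$-th summand and multiply it by $2^j$. The result is $K$-convex on a ball, hence consistent at the origin. Theorem \ref{thm:main} gives $4^j\kappa L\ge c_08^j$ for every $j$, which is impossible.
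\end{proof}

\section{Consequences for Smoothing Accelerated Gradient Methods}

We now translate \eqref{eq:main} into iteration counts. Accuracy is measured by the merit function of \cite{TFY}, written for the cone $K$:
\[
 u_0(x)=\sup_{x'}\ \min_{w\in W}\ \bigl[F^w(x)-F^w(x')\bigr].
\]
It is nonnegative and vanishes exactly at the weakly efficient points of \eqref{eq:problem}. Given a convex smoothing function and $x^{-1}=x^0$, consider the iterations
\begin{equation}\label{eq:method}
 y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad
 x^{k+1}=y^k-\gamma_{k+1}\nabla\tilde F^{w_k}(y^k,\mu_{k+1}),
\end{equation}
where $w_k\in W$, $0\le\beta_k\le k/(k+1)$ and $0\le\gamma_k\le\mu_k/L$. The weights may be chosen adaptively. By the optimality condition of its subproblem, the scheme of \cite{Huang} has this form when there is no proximal term and the step size is $\mu_k/L$.

The upper bound is the standard argument of \cite{Nes,BT09}.

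\begin{proposition}\label{prop:algupper}
Suppose that $\Phi(x)=\max_{w\in W}[F^w(x)-F^w(x^0)]$ has a minimizer $x^*$, and let $R=\|x^*-x^0\|$. There is a method of the form \eqref{eq:method}, with $\mu_k\equiv\varepsilon/(4\kappa)$, such that $u_0(x^k)\le\varepsilon$ for all $k\ge\max\{1,4R\sqrt{\kappa L}/\varepsilon\}$.
\end{proposition}

\begin{proof}
For any $x'$, a weight attaining $\Phi(x')$ shows that $\min_w[F^w(x)-F^w(x')]\le\Phi(x)-\Phi(x')$. Hence $u_0(x)\le\Phi(x)-\Phi(x^*)$.

Let $\mu=\varepsilon/(4\kappa)$, $G=\tilde F(\cdot,\mu)$, $\ell=L/\mu$ and $\tilde\Phi(x)=\max_w[G^w(x)-F^w(x^0)]$. Let $x^{k+1}$ minimize
\[
 \max_{w\in W}\bigl[G^w(y^k)+\ip{\nabla G^w(y^k)}{x-y^k}-F^w(x^0)\bigr]+\tfrac\ell2\|x-y^k\|^2 .
\]
Since $W$ is convex and compact, this step has the form \eqref{eq:method} with $\gamma_{k+1}=1/\ell$. The displayed function is $\ell$-strongly convex and lies between $\tilde\Phi$ and $\tilde\Phi+\frac\ell2\|\cdot-y^k\|^2$. So for all $x$,
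\[
 \tilde\Phi(x^{k+1})\le\tilde\Phi(x)+\tfrac\ell2\bigl(\|x-y^k\|^2-\|x-x^{k+1}\|^2\bigr).
\]

Let $t_0=0$, and let $t_{k+1}$ be the positive root of $t^2-t=t_k^2$. Put $\beta_0=0$ and $\beta_k=(t_k-1)/t_{k+1}$ for $k\ge1$. Then $(k+1)/2\le t_k\le k$ for $k\ge1$, so $\beta_k$ is in the allowed range. Take $x=x^k+(x^*-x^k)/t_{k+1}$ above and use the convexity of $\tilde\Phi$. This shows that
\[
 t_k^2\bigl(\tilde\Phi(x^k)-\tilde\Phi(x^*)\bigr)+\tfrac\ell2\|x^{k-1}+t_k(x^k-x^{k-1})-x^*\|^2
\]
is nonincreasing. Hence $u_0(x^k)\le2\kappa\mu+2\ell R^2/(k+1)^2$ for $k\ge1$, and the claim follows.
\end{proof}

When $R$ and the Lipschitz constant are of order one, Lemma \ref{lem:upper} therefore gives $O(1/\varepsilon)$ iterations for simplicial cones and $O(n^{1/4}/\varepsilon)$ for all cones. No choice of smoothing function removes the factor $n^{1/4}$.

\begin{proposition}\label{prop:alglower}
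Let $K$ be non-simplicial and $0<\varepsilon\le\frac12$. There is a $2$-Lipschitz $K$-convex problem on $\R^{n+1}$, with $x^0=0$ and $R=1$, that has the following property. For every convex smoothing function and every method \eqref{eq:method}, if $k\ge1$, $\kappa\mu_k\le\varepsilon$ and $u_0(x^k)\le\varepsilon$, then
\[
 k\ge\frac{\sqrt{c_0}\;n^{1/4}}{2\sqrt{Q_k}\;\varepsilon},
 \qquad\text{where } Q_k=\max_{1\le j\le k}\frac{j\mu_j}{k\mu_k}.
\]
\end{proposition}

\begin{proof}
Take the objective $F(x)+2\varepsilon|\theta-1|e$, where $F$ is the map of Theorem \ref{thm:main} and $\theta\in\R$. Its values lie in $K$ and it vanishes at $(0,1)$, so this point minimizes $\Phi$. Restricting a convex smoothing function to $\theta=1$ shows that $\kappa L\ge c_0\sqrt n$.

As a function of $\theta$, each smoothed scalarization is convex and at bounded distance from $2\varepsilon|\theta-1|$. Its derivative in $\theta$ is therefore at most $2\varepsilon$ in absolute value. Let $\theta^j$ be the last coordinate of $x^j$ and put $\delta_j=|\theta^j-\theta^{j-1}|$. By \eqref{eq:method},
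\[
 (j+1)\delta_{j+1}\le j\delta_j+2\varepsilon(j+1)\mu_{j+1}/L .
\]
Hence $\delta_j\le2\varepsilon Q_kk\mu_k/L$ for $1\le j\le k$, and $|\theta^k|\le2\varepsilon^2Q_kk^2/(\kappa L)$. Comparison with $(0,1)$ gives $u_0(x^k)\ge2\varepsilon|\theta^k-1|$, so $\theta^k\ge\frac12$. Thus $k^2\ge\kappa L/(4Q_k\varepsilon^2)$.
\end{proof}

We have $Q_k=1$ for a constant smoothing parameter and for $\mu_j=\mu_1/j$. For the schedule of \cite{WB,Huang}, in which $\mu_j$ is of order $1/(j\ln^\sigma j)$, we have $Q_k=O(\ln^\sigma k)$.

\begin{remark}\label{rem:scope}
Proposition \ref{prop:alglower} concerns methods that drive the smoothing error below $\varepsilon$ and take steps of size at most $\mu_k/L$. It does not cover longer steps found by backtracking, and it is not an oracle lower bound for \eqref{eq:problem}.

The obstruction of Theorem \ref{thm:main} can be avoided by giving up a smooth objective with values in $\R^m$. One may scalarize first and smooth $\Phi$. For a polyhedral cone one may also smooth the scalarizations at the vertices of $W$ independently, discarding the linear relations among them. The theorem shows that, outside the Pareto order, some change of this kind is necessary for dimension-free constants.
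\end{remark}

\section{Examples}

Every ordering cone in $\R^2$ is simplicial, so the loss first occurs for $m=3$. The following three examples all have that dimension.

\emph{Balanced objectives.} Let $K=\{a\in\R^4_+:a_1+a_2=a_3+a_4\}$, regarded as a cone in its linear span, and let $e=(1,1,1,1)$. Lemma \ref{lem:rigid} holds with
\[
 p_1=(1,0,1,0),\quad p_2=(0,1,0,1),\quad p_3=(1,0,0,1),\quad p_4=(0,1,1,0).
\]
Theorem \ref{thm:main} gives four ordinary convex $1$-Lipschitz functions on $\R^n$ with $f_1+f_2=f_3+f_4$. Each of them can be smoothed with $\kappa L=\frac14$. Yet any four convex smoothing functions with common constants that satisfy $\tilde f_1+\tilde f_2=\tilde f_3+\tilde f_4$ have $\kappa L\ge c_0\sqrt n$. So the known loss for convolution is already forced by additivity on a single identity.

\emph{Matrix-valued objectives.} Let $K$ be the cone of positive semidefinite $2\times2$ matrices and $e=I$, so that $\|\cdot\|_e$ is the spectral norm. One may take for $p_1,p_2$ the projections onto the coordinate axes, and for $p_3,p_4$ the projections onto the two diagonals. Hence matrix-convex maps have smoothing constant of order $\sqrt n$. The same holds for larger matrices and for second-order cones of dimension at least three.

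\emph{Bounded trade-offs.} For three objectives, admit only the weights in the standard simplex with $w_i\le Mw_j$ for all $i,j$, where $1<M<\infty$. These weights form a hexagon, so their dual cone $K_M$ is not simplicial. As $M\to\infty$, the cone $K_M$ converges to $\R^3_+$. Nevertheless $\Gamma_{K_M}(n)\ge c_0\sqrt n$ for every $M$, whereas $\Gamma_{\R^3_+}(n)=\frac14$.

\section{Conclusions}

We have determined the optimal smoothing constant of convex vector optimization for every finite-dimensional ordering cone, up to an absolute factor. It equals $1/4$ for the Pareto order and its linear images, and it has order $\sqrt n$ for all other cones. The lower bound needs only gradient consistency, and on Hilbert space it rules out convex smoothing functions for some Lipschitz objectives altogether. Smoothing accelerated methods therefore depend on the componentwise structure of the Pareto order for their dimension-free rates.

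Two questions remain for future work. The first is the sharp value of $\Gamma_K(n)/\sqrt n$ for large $n$. Our constant $c_0$ is small, so the result identifies the growth rate but says little in moderate dimensions. The second is the cost of smoothing when convexity is required only with respect to a fixed, slightly larger cone. Our proof uses exact relations along the faces of $K$ and does not decide whether that cost is independent of $n$.

\end{document}
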